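# RECYCLING FACETS IN CLOSED FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiorini showed that every facet-defining inequality of a full-dimensional 0/1-polytope can be transformed into a facet-defining inequality of the acyclic subgraph polytope. We give a short, self-contained proof in which the transformation is a single formula. The output lives on a digraph of size exponential in the number of input variables. It retains the left-hand side coefficients of the input, up to sign, and it always defines a facet of the linear ordering polytope as well.

*Key words and phrases.* facet, 0/1-polytope, acyclic subgraph polytope, linear ordering polytope, fence.

## 1. Introduction

How complicated can the facets of one natural family of 0/1-polytopes be? For arbitrary 0/1-polytopes, facets can be superexponentially numerous [3] and can require superexponentially large coefficients [1, 13]. To carry such information over to a particular family, one needs a way to import facets into it.

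Fiorini [7] found one for the acyclic subgraph polytope $P^n_{\mathrm{AC}}$. He works with the dicycle covering polytope $P^n_{\mathrm{DC}}$, which is the image of $P^n_{\mathrm{AC}}$ under $y\mapsto\mathbf 1-y$ (see Section 2). His input is any integral inequality

$$\sum_{i=1}^d c_ix_i\ge\tau \tag{1}$$

defining a facet of a full-dimensional 0/1-polytope in $\mathbb R^d$. After *switching* $x_i$ to $1-x_i$ whenever $c_i<0$, one may assume that $c\ge0$. He views (1) as a facet of a set covering polytope and reshapes that polytope with five transformation lemmas. He then represents the result by a digraph, deals with the unwanted dicycles of this digraph, and lifts the missing arcs one by one. For certain inputs, he also obtains facets of the linear ordering polytope $P^n_{\mathrm{LO}}$.

We prove his result in the following stronger form.

**Theorem 1.** *Let (1) be an integral inequality defining a facet of a full-dimensional 0/1-polytope in $\mathbb R^d$, switched so that $c\ge0$. Then Inequality (4) below, an integral inequality on a digraph with $n\le(d+2)2^{d+2}$ nodes, has the following properties.*

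*(i) It defines a facet of $P^n_{\mathrm{DC}}$. Hence substituting $\mathbf 1-y$ for $y$ gives a facet of $P^n_{\mathrm{AC}}$.*

*(ii) It defines a facet of $P^n_{\mathrm{LO}}$.*

*(iii) Its coefficients on certain arcs $e_1,\dots,e_d$ are $c_1,\dots,c_d$. The projection onto these coordinates maps a face $G$ of $P^n_{\mathrm{LO}}$ onto the convex hull of the 0/1-solutions of (1). At each point of $G$, the slack of (4) equals the slack of (1) at the projected point.*

Part (i) is Fiorini's theorem, and part (ii) comes from the same argument. In [7], the preservation of the input's structure is stated only as a belief. Part (iii) is a precise statement of this kind for our construction.

The idea is to allow the points that violate (1), and to charge each of them exactly the amount of its violation. Write $[\,\cdot\,]$ for the indicator of a statement. For every affine function $\ell$ and every 0/1-point $x$,

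$$\ell(x)+\sum_{p\,:\,\ell(p)<0}|\ell(p)|\,[x=p]=\max\{\ell(x),0\}, \tag{2}$$

where $p$ ranges over 0/1-points. It is therefore enough to express each indicator $[x=p]$ by counting backward arcs in a linear order. This is done in three phases.

**Phase 1.** Add two variables to the inequality, so that any two coordinates can be prescribed at a point where its slack $\ell$ is nonpositive.

**Phase 2.** Encode each variable by the relative order of two nodes, and attach a small digraph for each violating point $p$.

**Phase 3.** Give the arcs of that digraph the weight $|\ell(p)|$.

No optimization problem has to be solved to find a coefficient, and we never examine the dicycles of the digraph. Section 2 fixes notation, and Section 3 contains the construction and the whole proof. Section 4 draws a consequence about large coefficients. Section 5 discusses the scope of the method.

We close this introduction with related work and the origin of our ingredients. The digraph attached in Phase 2 is a *fence* of Grötschel, Jünger and Reinelt [8] and Cohen and Falmagne [5], with one extra arc per variable. The use of one gadget for each excluded 0/1-point follows Billera and Sarangarajan [4], who realized all 0/1-polytopes as faces of asymmetric traveling salesman polytopes. Encoding a bit by a pair of nodes goes back to Karp's reduction to the feedback arc set problem [9]. Maksimenko [10] uses this encoding to realize Boolean quadric polytopes as faces of linear ordering polytopes. Further credits appear where the ideas are used. The proof of Theorem 1 does not invoke any of these results.

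## 2. Preliminaries

2.1. **Facets.** We use the usual criterion for facets. Let $f$ be an affine function that is nonnegative and not identically zero on a polytope $P$. Call a vertex *tight* if $f$ vanishes there. If every affine function vanishing at all tight vertices agrees on $P$ with a multiple of $f$, then $f\ge0$ defines a facet of $P$.

2.2. **The three polytopes.** Let $D_n$ be the complete digraph on $n$ nodes. We identify arc sets with their characteristic vectors, and write $y(S)=\sum_{a\in S}y_a$. The polytope $P^n_{\mathrm{AC}}$ is the convex hull of the acyclic arc sets of $D_n$. Their complements are the *dicycle covers*, whose convex hull is $P^n_{\mathrm{DC}}$.

Given a linear order of the nodes, an arc $(s,t)$ is *backward* if $t$ precedes $s$. We identify the order with the characteristic vector $y$ of its backward arcs. The convex hull of these vectors is $P^n_{\mathrm{LO}}$. An arc set is a dicycle cover exactly when it contains the backward arcs of some linear order. Thus $P^n_{\mathrm{LO}}$ is the face of $P^n_{\mathrm{DC}}$ on which $y_{(s,t)}+y_{(t,s)}=1$ for all $s\ne t$.

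2.3. **Literals.** The *literals* on $m$ variables are the symbols $1,\bar1,\dots,m,\bar m$, with $\bar{\bar u}=u$. The literals $u$ and $\bar u$ are *complementary*. At a point $x\in\{0,1\}^m$, the literal $i$ is *true* if $x_i=1$, and $\bar i$ is true if $x_i=0$. The sets of true and false literals are denoted by $T(x)$ and $F(x)$.

The set $F(p)\cap T(x)$ has one literal for each coordinate in which $p$ and $x$ differ. So, for fixed $x$, this set determines $p$, and it is empty only when $p=x$.

## 3. The procedure

**Phase 1: Padding the inequality.** Some 0/1-point satisfies (1) strictly, and $c\ge0$. Hence $M=\sum_{i=1}^dc_i-\tau$ is positive. Put $m=d+2\ge3$ and $c_{d+1}=c_{d+2}=M$, and define

$$\ell(x)=\sum_{i=1}^mc_ix_i-\tau-2M .$$

For $x_{d+1}=x_{d+2}=1$, this is the slack of (1). (The step is an instance of lifting [11, 12].) Call $x\in\{0,1\}^m$ *low* if $\ell(x)\le0$, and let

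$$B=\{p\in\{0,1\}^m:\ell(p)<0\}.$$

**Lemma 2.** *(i) The function $\ell$ vanishes at $m$ affinely independent 0/1-points.*

*(ii) Any two non-complementary literals are both true at some low point.*

*Proof.* For (i), take $d$ affinely independent 0/1-points satisfying (1) with equality, and append $(1,1)$ to each. Add the points $(\mathbf 1,0,1)$ and $(\mathbf 1,1,0)$.

For (ii), note that every 0/1-point with $x_{d+1}=0$ or $x_{d+2}=0$ is low. This covers every pair of literals except $\{d+1,d+2\}$. For that pair, use one of the first $d$ points from (i). □

**Phase 2: Building the digraph.** The nodes are the $2m$ literals, together with an *auxiliary* node $z_{p,u}$ for each $p\in B$ and $u\in F(p)$. Their number is $n=m(|B|+2)$, which is at most $m2^m$ by Lemma 2(i). The arc set $A$ consists of:

- the arcs $e_i=(i,\bar i)$ for $i=1,\dots,m$;
- for each auxiliary node $z=z_{p,u}$, the outgoing arc $(z,u)$ and the incoming arcs $(s,z)$ for all $s\in\{\bar u\}\cup(F(p)\setminus\{u\})$.

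No two arcs of $A$ are antiparallel. Let $A_p$ be the set of arcs of $A$ incident to the $m$ nodes $z_{p,u}$, $u\in F(p)$, and put

$$x(y)=(y_{e_1},\dots,y_{e_m}),\qquad g_p(y)=y(A_p)-(m-1).$$

In a linear order $y$, a literal $u$ is true at $x(y)$ exactly when it comes after $\bar u$.

A *standard order for* $x\in\{0,1\}^m$ is any linear order obtained as follows.

1. List $F(x)$ in any order, followed by $T(x)$ in any order.
2. For each $p\in B\setminus\{x\}$, let $u$ be the last literal of $F(p)$ in the list, and insert $z_{p,u}$ just before $u$. Note that $u$ is true at $x$, because $F(p)$ meets $T(x)$.
3. Append all remaining auxiliary nodes in any order. They form the *tail*.

**Lemma 3.** *Let $p\in B$. Every linear order $y$ satisfies $g_p(y)\ge[x(y)=p]$. A standard order $y$ for $x$ satisfies $x(y)=x$ and $g_p(y)=[x=p]$.*

*Proof.* Each arc of $A_p$ is incident to exactly one of the $m$ nodes $z_{p,u}$. If no arc of $A_p$ at $z_{p,u}$ is backward, then $u$ is the last literal of $F(p)$ and is true at $x(y)$. This happens for at most one $u\in F(p)$, and for none if $x(y)=p$. The inequality follows.

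In a standard order for $x$, false literals precede true ones, so $x(y)=x$. An inserted node is incident to no backward arc of $A$. A node $z_{p,u}$ of the tail is incident to exactly one, namely $(z_{p,u},u)$. The tail contains $m-1+[x=p]$ of the nodes $z_{p,u}$, which gives the equality. □

**Phase 3: Weighting the arcs.** In the left-hand side of (2), replace $x$ by $x(y)$ and each indicator by $g_p(y)$. This gives the affine function

$$f(y)=\ell(x(y))+\sum_{p\in B}|\ell(p)|\,g_p(y). \tag{3}$$

The output of the procedure is the inequality $f(y)\ge0$, that is,

$$\boxed{\;\sum_{i=1}^m c_i\,y_{e_i}+\sum_{p\in B}|\ell(p)|\,y(A_p)\;\ge\;\tau+2M+(m-1)\sum_{p\in B}|\ell(p)|.\;} \tag{4}$$

All arcs of $D_n$ outside $A$ have coefficient zero.

By (2) and Lemma 3, we have $f(y)\ge\max\{\ell(x(y)),0\}$ for every linear order $y$, with equality for standard orders. Hence (4) is valid for $P^n_{\mathrm{LO}}$, and *every standard order for a low point is tight*. A standard order for $\mathbf 1$ has $f=M>0$, so not all orders are tight.

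It remains to show that the tight orders determine $f$. Extend $A$ to a tournament $K$, that is, a set containing exactly one arc from each antiparallel pair of $D_n$.

**Proposition 4.** *If an affine function $h(y)=h_0+\sum_{a\in K}h_ay_a$ vanishes at every tight linear order, then $h$ is a multiple of $f$.*

*Proof.* All standard orders in this proof are for low points, so they are tight.

*Step 1: $h_a=0$ for $a\in K\setminus A$.* We use the customary exchange argument, as in [7, Proposition 14]. Suppose that the two ends of $a$ are consecutive in a tight order. Exchanging them changes $y_a$ and no other coordinate in $K$. The new order is therefore tight, and $h_a=0$. A suitable standard order exists for each of the three kinds of pairs not joined in $A$.

- *Two non-complementary literals.* By Lemma 2(ii), both are false at some low point. List them first.
- *A node $z_{p,u}$ and a literal $v$.* Since they are not joined, $v\in T(p)$. Take $x=p$, end the list with $v$, and start the tail with $z_{p,u}$.
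- *Two nodes $z_{p,u}$ and $z_{q,v}$.* As $m\ge3$, we can pick $w\in F(p)\setminus\{u,v\}$. Take a low point at which $w$ and $\bar v$ are true, and end the list with $w$. Then $u$ is not last in $F(p)$, and $v$ is false. So both nodes are in the tail, where we make them consecutive.

*Step 2: all arcs of $A$ at $z=z_{p,u}$ have the same coefficient $\lambda_{p,u}$ in $h$.* Let $(s,z)\in A$. There is a tight standard order in which $s$ is the only in-neighbor of $z$ that comes after $u$:

- if $s=\bar u$, take $x=p$ and list $u$ last among $F(p)$;
- otherwise, take a low point at which $u$ and $s$ are true, and end the list with $u,s$.

In both cases $z$ is in the tail. Move $z$ to just before $u$. Within $A$, the only effect is that $(s,z)$ becomes backward in place of $(z,u)$. These two arcs have the same coefficient in $f$, so the new order is tight. By Step 1, we get $h_{(s,z)}=h_{(z,u)}$. (This move plays the role of pulling and pushing in [7].)

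*Step 3: $\lambda_{p,u}$ does not depend on $u$.* Fix distinct non-complementary literals $u,v$, and a low point $x$ at which both are true. Suppose that some $p\in B$ has $u,v\in F(p)$ and $\lambda_{p,u}\ne\lambda_{p,v}$. Choose such a $p$ with $S=F(p)\cap T(x)$ inclusionwise minimal.

List $F(x)$, then $S$ ending with $u,v$, then $T(x)\setminus S$. Form a second list by exchanging $u$ and $v$, and extend each list to a standard order for $x$. For $q\in B$, the last literal of $F(q)$ differs between the two lists exactly when

$$\{u,v\}\subseteq F(q)\cap T(x)\subseteq S. \tag{5}$$

For each such $q$, the second tail contains $z_{q,v}$ in place of $z_{q,u}$. Otherwise the tails have the same nodes. Since $h$ vanishes at both orders,

$$\sum_{q\in B\text{ satisfying (5)}}(\lambda_{q,v}-\lambda_{q,u})=0 .$$

For $q\ne p$, the second inclusion in (5) is strict by Subsection 2.3, so the term of $q$ is zero by minimality. Then the term of $p$ is zero too, a contradiction. (Such inversions over subsets are familiar from random utility theory [6].) Write $\lambda_p$ for the common value of the $\lambda_{p,u}$.

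*Step 4: conclusion.* By Steps 1–3, there is an affine function $\ell'$ on $\mathbb R^m$ such that

$$h(y)=\ell'(x(y))+\sum_{p\in B}\lambda_p\,g_p(y).$$

If $x$ is a 0/1-point with $\ell(x)=0$, evaluating $h$ at a standard order for $x$ gives $\ell'(x)=0$. By Lemma 2(i), we have $\ell'=\mu\ell$ for some real $\mu$. Evaluating $h$ at a standard order for $p\in B$ now gives $\mu\ell(p)+\lambda_p=0$, that is, $\lambda_p=\mu|\ell(p)|$. By (3), $h=\mu f$. □

*Proof of Theorem 1.* We begin with (ii). On $P^n_{\mathrm{LO}}$, the equations $y_{(s,t)}+y_{(t,s)}=1$ let us write any affine function in the coordinates indexed by $K$. So (ii) follows from Proposition 4 and the criterion of Subsection 2.1.

The passage to (i) is an instance of a principle of Balas and Fischetti [2], which we verify directly. Inequality (4) is valid for $P^n_{\mathrm{DC}}$, because its coefficients are nonnegative and it holds for all linear orders. Let $h$ be an affine function vanishing at all tight dicycle covers. Consider an arc $a\notin K$, with reverse $a'\in K$. The function $y_{a'}$ is not a multiple of $f$, since $f$ involves at least two variables. By Proposition 4, some tight order has $y_{a'}=1$, and hence $y_a=0$. Adding $a$ to its backward arcs gives another tight dicycle cover, so $h_a=0$. Thus $h$ involves only arcs of $K$, and Proposition 4 shows that it is a multiple of $f$. This proves (i).

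For (iii), the coefficients can be read off from (4). The inequalities $g_p\ge0$ and $y_a\le1$ are valid for $P^n_{\mathrm{LO}}$, so

$$G=\{y\in P^n_{\mathrm{LO}}:\ y_{e_{d+1}}=y_{e_{d+2}}=1,\ \ g_p(y)=0\text{ for all }p\in B\}$$

is a face. On $G$, Equation (3) reads $f(y)=\sum_{i=1}^dc_iy_{e_i}-\tau$. So the two slacks agree, and every vertex of $G$ projects to a 0/1-solution of (1). Conversely, if $x'$ is such a solution, then $(x',1,1)\notin B$. By Lemma 3, a standard order for $(x',1,1)$ lies in $G$ and projects to $x'$. □

**Example.** Take the trivial inequality $x_1\ge0$ with $d=1$. Then $M=1$, $\ell(x)=x_1+x_2+x_3-2$ and $B=\{000,100,010,001\}$. The output is

$$y_{e_1}+y_{e_2}+y_{e_3}+2y(A_{000})+y(A_{100})+y(A_{010})+y(A_{001})\ge12,$$

which defines a facet of both $P^{18}_{\mathrm{DC}}$ and $P^{18}_{\mathrm{LO}}$.

## 4. An application to the linear ordering polytope

Because the input coefficients reappear unchanged, lower bounds on their size carry over. We use the following consequence of the work of Alon and Vũ [1], given by Ziegler [13]. There are full-dimensional 0/1-polytopes in $\mathbb R^d$ having a facet whose inequality (1), written with coprime integer coefficients, satisfies

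$$\max_i|c_i|\ge(d-1)^{(d-1)/2}/2^{2d+o(d)}.$$

**Corollary 5.** *For infinitely many $n$, the polytope $P^n_{\mathrm{LO}}$ has a facet such that every integral inequality defining it has a coefficient of absolute value at least $n^{(1/2-o(1))\log_2\log_2n}$.*

*Proof.* Apply Theorem 1 to the facets just described, after switching. Since $\tau$ is a sum of some of the $c_i$, we have $\gcd(c_1,\dots,c_d)=1$.

Take any integral inequality defining the same facet of $P^n_{\mathrm{LO}}$ as (4), and write its slack in the coordinates indexed by $K$. By Proposition 4, the result is $\mu f$ for some $\mu>0$. So each $\mu c_i$ is the difference of two coefficients of the inequality. Hence $\mu$ is an integer, and some coefficient has absolute value at least

$$\tfrac12\max_{i\le d}c_i\ \ge\ d^{(1/2-o(1))d}.$$

Finally, $2d\le n\le(d+2)2^{d+2}$. Thus $n$ tends to infinity with $d$, and $d\ge(1-o(1))\log_2n$. □

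## 5. Further Remarks

As in [7], the input polytope is assumed to be full-dimensional. A 0/1-polytope of dimension $k$, with $1\le k<d$, projects isomorphically onto a full-dimensional 0/1-polytope in a suitable set of $k$ coordinates. Theorem 1 applies to its facets once they are written in those coordinates.

Our digraph is always exponentially large, since $B$ contains the $2^d$ points with $x_{d+1}=x_{d+2}=0$. The digraphs of [7] can also be exponentially large, but they are small for suitably structured inputs. Fiorini uses this to recover classical facets of the linear ordering polytope from facets of vertex and edge covering polytopes. The present argument replaces the proof of the general recycling theorem. It does not reproduce those applications.
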